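# Why the Hits Keep Rising: The Concentration Bias of Monotone Recommenders in Large Mixed Logit Markets

Claude

*Autonomous unpublished manuscript*

This paper asks whether concentration bias belongs to a few recommender designs or to the practice of recommending from sales. Call a recommender *monotone* if it never favors a product over one that was bought on all the same occasions and possibly more. We study a mixed logit market in which products differ in common appeal, tastes are Gaussian with equal variance and arbitrary correlation, and consumers buy baskets of fixed size. Our main result is that no monotone recommender can shift any consumer's purchases toward less appealing products, beyond an error that vanishes when baskets are large relative to the recommender's complexity. The result allows feedback, evolving neighborhoods, and recommendations of any strength. In large markets with weak average taste correlation, it follows that the Gini coefficient cannot fall. If, in addition, appeal is unbounded below, a recommender of bounded strength that changes a positive fraction of purchases strictly raises the Gini. If appeal is logistic, each one percent gain in consumer-product fit raises the Gini by at least one percent. A fully informed firm can avoid this tradeoff with an explicit popularity discount, which we derive.

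## 1. INTRODUCTION

Online retailers offer far more products than anyone can browse, and recommender systems decide much of what is seen. Fleder and Hosanagar (2008) argued that these systems can concentrate sales on hits. They proved results for two products and a fixed group of similar consumers. For many products, heterogeneous tastes, and evolving neighborhoods, they simulated particular algorithms. They also cautioned that the variety of recommenders in use rules out a result covering all of them.

This leaves a designer's main question open. Would another similarity measure, another neighborhood size, or a dampened sales count remove the bias? Simulation can answer only one design at a time.

Intuition does not settle the matter either. Favoring hits is not the same as concentrating sales, because hits already have a large share to defend. A rule that samples products in proportion to the square root of their sales favors hits, yet gives them less than their current share.

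We identify one property that decides the direction of the effect. Suppose product $j$ was bought on every past occasion on which product $j'$ was bought. A monotone recommender promotes $j$ at least as strongly as $j'$. The standard nearest-neighbor filter has this property, however its neighbors are chosen.

Our setting is a mixed logit market with a common appeal term, equal-variance Gaussian tastes, and baskets of fixed size. The main result holds simultaneously for all monotone recommenders in a class. For every consumer, period, and cutoff, the share of purchases going to products above that cutoff in appeal is at least its level without recommendations, less an explicit error. The error vanishes as baskets grow with the population and horizon fixed. For nearest-neighbor filters with a fixed number of neighbors and periods, baskets need only be large relative to the logarithm of the market's size.

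Two further results concern large markets with weak average taste correlation. The bias is strict for recommenders of bounded strength that change a positive fraction of purchases, provided appeal is unbounded below. And under logistic appeal, the Gini must rise at least in proportion to any gain in fit. Within this model, then, better data cannot remove the bias. To diversify sales, a designer must sometimes penalize a better sales record or treat identical records differently.

Section 2 discusses earlier work and Section 3 states the problem. Section 4 gives the model and main results. Section 5 examines the assumptions, Section 6 turns to consumer welfare, and Section 7 concludes.

## 2. PRIOR WORK

Much of the evidence is experimental or simulated. Lee and Hosanagar (2019) find in a field experiment that collaborative filters lower aggregate sales diversity. Calvano et al. (2023) and Barlacchi et al. (2026) simulate markets with recommenders. Aridor et al. (2026) find that improvements to Netflix's recommender move viewing from superstars to the middle of the catalog. They compare two recommenders, whereas we compare a recommender with none, so the findings are compatible.

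Theory has treated particular mechanisms. Besides the urn of Fleder and Hosanagar (2008), Bressan et al. (2016) solve for the steady state of a popularity-based recommender on a social network. Zhu et al. (2021) show a popularity bias in matrix factorization, and Medepalli (2026) studies the collapse of user embeddings under biased feedback. Closest in aim is Haupt (2025). He shows that with two consumer types, two products, and symmetric measurement error, a welfare-maximizing recommender under-serves the minority product. His model is static.

Our method comes from another literature. Moore and Shannon (1956) showed that a monotone network of independent components responds to their common reliability at least as sharply as a single component does. Birnbaum et al. (1966) and Block and Savits (1976) proved versions for lifetimes, and half of our Lemma 1 is their result in different units. The other half is the Gaussian isoperimetric inequality (Borell 1975; Sudakov and Tsirelson 1978), whose application to increasing events of correlated vectors is known (e.g., Muirhead 2023). Bobkov (1996) studies related inequalities for independent log-concave coordinates. We need one for the *sum* of correlated Gaussian and independent Gumbel vectors. To prove it we borrow from Bobkov (1997) the strategy of a two-point inequality followed by the central limit theorem.

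To our knowledge, that inequality is new, as is a concentration theorem that covers a whole class of recommenders with many products, feedback, and endogenous neighborhoods.

## 3. PROBLEM DEFINITION

### 3.1 Measure of Sales Diversity

A firm sells $J$ products to $I$ consumers over $T$ periods. The Lorenz curve $L(x)$ is the share of all sales earned by the lowest-selling fraction $x$ of products, interpolated linearly. The Gini coefficient is $G=1-2\int_0^1L(x)\,dx$. A subscript $r$ denotes the market under recommender $r$. A subscript $0$ denotes the same market without recommendations, which we call the baseline.

### 3.2 Problem Statement

Following Fleder and Hosanagar (2008), $r$ has a *concentration bias* if $G_r>G_0$ and a *diversity bias* if $G_r<G_0$. We seek a condition on $r$ that determines the sign and can be checked without solving for the market's dynamics.

## 4. ANALYTICAL MODEL

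### 4.1 Assumptions and Model

An *occasion* $k=(i,t)$ is consumer $i$'s visit in period $t$. There are $n=IT$ occasions.

**Assumption 1.** *On each occasion the consumer buys a basket of $B$ distinct products, where $1\le B<J$.* An example is a month of listening on a subscription service. Products may be bought again in later periods. Fixing $B$ separates what is bought from how much is bought.

**Assumption 2.** *The utility of product $j$ on occasion $k$ is*
$$u_{kj}=q_j+g_{kj}+\varepsilon_{kj}.$$
*The appeal $q_j$ has a continuous distribution function $\nu$. The fit vector $(g_{kj})_k$ is centered Gaussian, with all variances equal to $\sigma^2>0$ and arbitrary correlations $\rho_{kl}$. The shocks $\varepsilon_{kj}$ are independent standard Gumbel variables. The three terms are independent, and products are drawn independently.*

This is a mixed logit. It includes latent factor models $g_{(i,t)j}=\sigma\, a_i\cdot v_j$, with any unit taste vectors $a_i$ and standard normal product attributes $v_j$. It also allows segments and tastes that drift over time.

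**Assumption 3.** *The recommender assigns saliences $s_{kj}\in\mathbb R$, and the consumer buys $B$ products with the highest values of $u_{kj}+s_{kj}$.* The baseline has $s=0$ and the same utilities. Additive salience is the specification simulated by Fleder and Hosanagar (2008). Very large saliences describe a consumer who simply accepts what is recommended.

**Assumption 4.** *The recommender is monotone. If, in the periods before that of occasion $k$, product $j$ was bought on every occasion on which $j'$ was bought, then $s_{kj}\ge s_{kj'}$.*

This condition compares two products within the realized history. It places no limit on how the recommender would respond to a different history. The recommender may be retrained every period on sales that it caused, and it may even know the utilities.

An important special case is the *$m$-neighbor filter*. On each occasion it selects $m$ consumers, by any method. It then sets $s_{kj}$ to a nondecreasing function of their total purchases of $j$ in earlier periods. Both the neighbors and the function may change from one occasion to the next.

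We work with either of two classes of recommenders, each with a complexity $D$:

| Class | Complexity $D$ |
|---|---|
| All monotone recommenders | $2^{n+1}\log(2J+1)$ |
| All $m$-neighbor filters | $3mT\min\{n,(m+1)^{T-1}\}\log\big(I(2J+1)\big)$ |

### 4.2 Model Results

We first describe individual baskets, then aggregate sales, and then give conditions for a strict effect. Proofs are deferred to the appendix.

#### 4.2.1 Effect on individual baskets

Let $\pi^r_k(\ell)$ be the fraction of basket $k$ that consists of the $\ell$ products with the highest appeal. For $\gamma\in(0,1)$ put
$$\omega=16\sqrt{\frac{D+\log(8/\gamma)}{B}}.$$

**Proposition 1.** *The concentration law. Under Assumptions 1–4, with probability at least $1-\gamma$,*
$$\pi^r_k(\ell)\ \ge\ \pi^0_k(\ell)-\omega$$
*for every recommender $r$ in the class, every occasion $k$, and every $\ell$.*

The recommender is chosen inside the probability statement. The bound therefore applies even to a design tuned after seeing the market.

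The reasoning has three steps. First, however the market evolves, the products in a given basket are those whose utility vectors lie in some increasing subset of $\mathbb R^n$. Feedback and neighbor selection affect only which subset this is. Without recommendations, the subset is a threshold on a single coordinate.

Second, higher appeal raises all $n$ coordinates together. Among increasing sets of a given probability, a threshold on one coordinate responds *least* to such a shift. This is the isoperimetric inequality proved in Lemmas 1–3.

Third, the basket size is fixed. The recommender's sales curve, as a function of appeal, can thus cross the baseline curve only from below. Purchases move from the products below the crossing to those above it.

#### 4.2.2 Effect on the Lorenz curve

To pass from appeal to sales, appeal must be what makes a product sell in the baseline. This holds when tastes average out across the population. Define
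$$\kappa=\max\Big\{\frac1{n^2}\sum_{k,l}\rho_{kl},\ \frac1{n^2}\sum_{k,l}\rho_{kl}^2\Big\},\qquad \eta=3e^{\sigma^2}\sqrt\kappa+\sqrt{\frac{J}{nB}}+\frac1{\sqrt B}.$$
In a $d$-factor model with centered, isotropic taste vectors, $\kappa=1/d$. Individual consumers may still have neighbors with identical tastes.

**Corollary 1.** *Lorenz dominance. There is a random variable $\Delta\ge0$, which does not depend on the recommender and has $E\Delta\le\eta$, such that on the event of Proposition 1 every $r$ in the class satisfies*
$$L_r(x)\le L_0(x)+\omega+\Delta\quad\text{for all }x,\qquad G_r\ge G_0-2(\omega+\Delta).$$

#### 4.2.3 Strict concentration bias

A *large-market sequence* is a sequence of markets, with $\sigma$ and $\nu$ fixed, along which
$$B/J\to\alpha\in(0,1),\qquad D/B\to0,\qquad \eta\to0.$$
For example, take $m$-neighbor filters with $m$ and $T$ fixed, let $I=J=2B$ grow, and let the number of isotropic taste factors grow at any rate. By Corollary 1, any diversity bias vanishes along such a sequence.

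**Proposition 2.** *Strict bias. Suppose $\nu(x)>0$ for all $x$, and fix $\delta>0$ and $\zeta\in(0,1)$. There is $c>0$, depending only on $(\sigma,\nu,\alpha,\delta,\zeta)$, with the following property. Along any large-market sequence, with probability tending to one, every recommender in the class that uses saliences in $[0,\delta]$ and replaces at least a fraction $\zeta$ of baseline purchases has*
$$G_r\ge G_0+c.$$

The constant $c$ does not depend on the algorithm, the population, or the horizon. Under these conditions, a monotone recommender has either a negligible effect on purchases or a concentration bias.

## 5. SENSITIVITY ANALYSIS

### 5.1 Which Designs Are Covered

We can sort the eight systems simulated by Fleder and Hosanagar (2008) by Assumption 4, with the convention that tied products receive equal salience.

| Systems | Monotone? | Change in Gini in their simulation |
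|---|---|---|
| Standard filter, with or without inverse-frequency similarity weights | Yes | +0.09 |
| Best seller; best-seller list | Yes | +0.09; +0.14 |
| Two filters that divide scores by total sales | No | +0.02 |
| Median seller; lowest seller | No | −0.11; −0.27 |

Their market differs from ours, so the table is an illustration rather than a test.

Nonnegative neighbor weights, recency weights, raw co-purchase scores, and caps or logarithms applied to counts all preserve monotonicity. Lotteries over products and the exclusion of past purchases do not. Matrix factorization need not be monotone.

### 5.2 Which Assumptions Matter

*Equal variances.* With unequal variances, the proof of Proposition 1 still applies to the occasions with the largest variance. It can fail for the others. A consumer with an enormous variance buys almost without regard to appeal, and a one-neighbor filter can pass her basket to everyone.

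*Large baskets.* Some relation between $B$ and $D$ is necessary. If the catalog is fixed and there are enough independent consumers, one of them will happen to buy the $B$ least appealing products. A filter may select her as everyone's neighbor. Our bound is conservative, and it says nothing about baskets containing a single product.

*Awareness.* Our consumers can buy any product. We do not model limited awareness sets, which recommendations could enlarge.

## 6. WELFARE IMPLICATIONS

By pooling the choices of similar consumers, a recommender can offset the shocks $\varepsilon$ and produce better matches. We now ask how much concentration must accompany this benefit. Let $V_r$ be the average of the fit $g_{kj}$ over all purchases.

**Proposition 3.** *The price of fit. Suppose $\nu$ has a positive, absolutely continuous density $f$ with $\int|f'|<\infty$. Let $\bar w_r$ be the average of $w(q_j)$ over all purchases, where $w=-f'/f$. Along any large-market sequence,*
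$$V_r\le\sigma^2\bar w_r+o(1),\qquad V_0=\sigma^2\bar w_0+o(1).$$
*If $\nu$ is logistic, then*
$$\frac{G_r}{G_0}\ \ge\ \frac{V_r}{V_0}-o(1).$$
*The $o(1)$ terms tend to zero in probability, uniformly over the class.*

Logistic appeal is a natural benchmark, since it gives the logit weights $e^{q_j}$ a Pareto upper tail. In that case, a monotone recommender that improves fit by ten percent raises the Gini by at least ten percent in the limit.

The first inequality is an equality for a filter whose neighbors have exactly the recipient's tastes. Thus even ideal neighbors do not avoid the tradeoff. Their purchases reveal $q_j+g_{kj}$, and a monotone rule has no way to subtract $q_j$.

The remedy is to subtract it explicitly. Consider a benchmark with a continuum of products and a firm that knows $q$ and $g$. In the baseline, a product is bought when $q+g+\varepsilon\ge\tau$, which has probability $p(q)$ given its appeal. For $\beta\ge0$, define $\psi_\beta$ and $d_\beta$ by
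$$P\big(\psi_\beta(q)+(1+\beta)g+\varepsilon\ge\tau\big)=p(q),\qquad d_\beta(q)=(1+\beta)q-\psi_\beta(q).$$

**Proposition 4.** *A neutral discount. In this benchmark, the salience $s=\beta(q+g)-d_\beta(q)$ leaves the purchase probability at every appeal level unchanged. The discount $d_\beta$ is nondecreasing in appeal. Average fit is strictly increasing in $\beta$. As $\beta\to\infty$, it converges to the highest fit attainable with purchase probabilities $p(q)$.*

Personalization and an unchanged distribution of sales across appeal levels are therefore compatible. The tradeoff in Proposition 3 comes from monotonicity.

## 7. CONCLUSIONS AND FUTURE WORK

In the large mixed logit markets studied here, the direction of a recommender's effect follows from a condition on how it ranks two sales records. Adjusting similarity measures, neighborhoods, or count transformations can change the size of the effect. Such adjustments cannot produce a diversity bias beyond the stated error.

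Several questions remain. The complexity $D$ grows quickly with the horizon, and a stability analysis of particular filters might reduce it. Limited awareness is a channel through which the conclusion could change. Finally, the discount in Proposition 4 assumes full information, and it would be useful to know how well it can be learned from sales that it is itself altering.

## APPENDIX

We first prove the isoperimetric inequality and then apply it to recommenders.

A generic product has utility vector $u=q\mathbf 1+Z\in\mathbb R^n$, where $Z=g+\varepsilon$. Let $F(x)=\exp(-e^{-x})$, let $\Phi_\sigma$ be the $N(0,\sigma^2)$ distribution function, and let $H=F*\Phi_\sigma$ be the distribution function of each $Z_k$. A set $A$ is *increasing* if $u\in A$ and $u'\ge u$ coordinatewise imply $u'\in A$. Write $P(A)=P(u\in A)$ and
$$h_A(q)=P(q\mathbf 1+Z\in A),\qquad p_\tau(q)=1-H(\tau-q).$$
Thus $p_\tau$ is the curve $h_A$ of a one-coordinate threshold $A=\{u_k\ge\tau\}$.

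We use three published results.

**(R1) Gaussian isoperimetry** (Borell 1975; Sudakov and Tsirelson 1978). If $\xi$ is a standard normal vector and $C$ is closed with $P(\xi\in C)\ge\Phi_1(x)$, then $P(\operatorname{dist}(\xi,C)\le s)\ge\Phi_1(x+s)$ for $s\ge0$.

**(R2) The Vapnik–Chervonenkis relative deviation bounds** (Boucheron et al. 2005, Theorem 5.1). Suppose a class of sets picks out at most $e^D$ subsets of any $2J$ points. Let $N(C)$ count how many of $J$ i.i.d. points fall in $C$, and put $M(C)=JP(C)$. With probability at least $1-\gamma$, every $C$ in the class satisfies
$$|N(C)-M(C)|\le2\sqrt{\big(D+\log(8/\gamma)\big)\max\{N(C),M(C)\}}.$$

**(R3) Gaussian integration by parts** (Stein 1981). If $\varphi$ is $C^1$ with bounded gradient, then $E[g_k\varphi(g)]=\sigma^2\sum_l\rho_{kl}E\,\partial_l\varphi(g)$.

### The isoperimetric inequality

An *index* is a nondecreasing function $\Lambda:\mathbb R^n\to\mathbb R$ with $\Lambda(z+t\mathbf 1)=\Lambda(z)+t$. Every index is 1-Lipschitz in the maximum norm.

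Let $K$ be a continuous, strictly increasing distribution function. Call a random variable $W$ *$K$-tight* if, for all $c,x\in\mathbb R$ and $s\ge0$,
$$P(W\le c)\ge K(x)\quad\Longrightarrow\quad P(W\le c+s)\ge K(x+s).\tag{1}$$
This is the dispersive order (Lewis and Thompson 1981). It says that the $K(x)$-quantile of $W$,
$$Q(x)=\min\{c:P(W\le c)\ge K(x)\},$$
is 1-Lipschitz in $x$. Recall that $Q$ is nondecreasing and that $Q(X)$ has the law of $W$ when $X\sim K$.

**Lemma 1.** (Each source of variation alone). *For every index $\Lambda$, the variable $\Lambda(\varepsilon)$ is $F$-tight and $\Lambda(g)$ is $\Phi_\sigma$-tight.*

*Proof.* Put $\lambda=e^s\ge1$, so that $F(x-s)=F(x)^\lambda$. We claim that for nonincreasing measurable $\varphi:\mathbb R^n\to[0,1]$,
$$E[\varphi(\varepsilon+s\mathbf 1)^\lambda]\le(E\varphi(\varepsilon))^\lambda.\tag{2}$$
For $n=1$, each set $\{\varphi>v\}$ is a lower half-line. Minkowski's integral inequality gives
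$$\|\varphi(\varepsilon+s)\|_\lambda\le\int_0^1P(\varphi(\varepsilon+s)>v)^{1/\lambda}dv=\int_0^1P(\varphi(\varepsilon)>v)\,dv=E\varphi(\varepsilon).$$
For larger $n$, apply this to the first coordinate with the others fixed. Then apply the induction hypothesis to the nonincreasing function $z\mapsto E\varphi(\varepsilon_1,z)$. This proves (2).

Taking $\varphi$ to be the indicator of $\{\Lambda\le c+s\}$ gives
$$P(\Lambda(\varepsilon)\le c)\le P(\Lambda(\varepsilon)\le c+s)^\lambda.$$
Since $F(x)^{1/\lambda}=F(x+s)$, (1) follows.

Next write $g=R\xi$, where $\xi$ is standard normal and the rows of $R$ have length at most $\sigma$. The map $\xi\mapsto\Lambda(R\xi)$ is $\sigma$-Lipschitz. Apply (R1) to its sublevel set at $c$, with distance $s/\sigma$. □

**Lemma 2.** (Adding the two sources). *Let $X\sim F$ and $Y\sim\Phi_\sigma$ be independent. If $\Psi:\mathbb R^2\to\mathbb R$ is nondecreasing and 1-Lipschitz in each argument, then $\Psi(X,Y)$ is $H$-tight.*

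*Proof.* We replace $Y$ by a random walk. Fix $a>0$, let $S_i$ be a Binomial$(i,\tfrac12)$ variable independent of $X$, and let $F_i$ be the distribution function of $X+aS_i$. Then
$$F_{i+1}(x)=\tfrac12\big[F_i(x)+F_i(x-a)\big].$$

*Step 1: a concave map.* The ratio $\chi_i(x)=F_i'(x+a)/F_i'(x)$ is nonincreasing. For $i=0$ this holds because the Gumbel density is log-concave. It persists because
$$\chi_{i+1}(x)=\frac{1+\chi_i(x)}{1+1/\chi_i(x-a)}.$$
Hence $\Gamma_i(v)=F_i(F_i^{-1}(v)+a)$ is increasing and concave on $(0,1)$.

*Step 2: induction.* We show that for every $y$, the variable $\Psi(X,y+aS_i)$ satisfies (1) with $K=F_i$ and $s=a$.

For $i=0$, the premise of (1) forces $\Psi(x,y)\le c$. Then $\Psi(x+a,y)\le c+a$, which gives the conclusion.

For the inductive step, $\Psi(X,y+aS_{i+1})$ is an equal mixture of
$$W_0=\Psi(X,y+aS_i)\quad\text{and}\quad W_1=\Psi(X,y+a+aS_i),$$
and $W_0\le W_1\le W_0+a$. For $e\in\{0,1\}$ let $v_e=P(W_e\le c)$ and $v_e^+=P(W_e\le c+a)$. Then $v_1\le v_0\le v_1^+$. We are given
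$$v_0+v_1\ge F_i(x)+F_i(x-a),\tag{3}$$
and must show that $v_0^++v_1^+\ge F_i(x+a)+F_i(x)$.

*Case 1: $v_0\ge F_i(x)$.* The induction hypothesis gives $v_0^+\ge F_i(x+a)$. Also $v_1^+\ge v_0\ge F_i(x)$.

*Case 2: $v_0<F_i(x)$.* By (3), both $v_0$ and $v_1$ lie in $[F_i(x-a),F_i(x)]$. On this interval $\Gamma_i$ lies above its chord, which has positive slope. Using the induction hypothesis and then (3),
$$v_0^++v_1^+\ge\Gamma_i(v_0)+\Gamma_i(v_1)\ge\Gamma_i(F_i(x))+\Gamma_i(F_i(x-a))=F_i(x+a)+F_i(x).$$

*Step 3: the limit.* Take $a=2\sigma/\sqrt i$ and $Y_i=aS_i-ia/2$. Then $\Psi(X,Y_i)$ converges in law to $\Psi(X,Y)$, and the distribution function $H_i$ of $X+Y_i$ converges uniformly to $H$.

Suppose $P(\Psi(X,Y)\le c)\ge H(x)$, and let $t>0$. For large $i$,
$$P(\Psi(X,Y_i)\le c+t)\ge H_i(x-t).$$
Applying Step 2 a total of $\lfloor s/a\rfloor$ times gives
$$P(\Psi(X,Y_i)\le c+t+s)\ge H_i(x-t+s-a).$$
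Let $i\to\infty$, using the portmanteau theorem for closed sets, and then let $t\downarrow0$. This yields (1). □

**Lemma 3.** (Single crossing). *Let $A$ be an increasing Borel set and $\tau\in\mathbb R$. If $h_A(q)\le p_\tau(q)$, then $h_A(q')\le p_\tau(q')$ for all $q'\le q$. Consequently, for every $x$,*
$$\int_{q>x}(h_A-p_\tau)\,d\nu\ \ge\ \min\Big\{0,\int(h_A-p_\tau)\,d\nu\Big\}.\tag{4}$$

*Proof.* The cases $A=\emptyset$ and $A=\mathbb R^n$ are trivial. Otherwise $\Lambda(z)=\sup\{t:z-t\mathbf 1\in A\}$ is an index, and $\{\Lambda>0\}\subseteq A\subseteq\{\Lambda\ge0\}$. Each level set of $\Lambda$ meets each line in direction $\mathbf 1$ once, so it has Lebesgue measure zero. Since $Z$ has a density,
$$h_A(q)=1-P(\Lambda(Z)\le-q).$$
The first claim will therefore follow from (1) once we show that $\Lambda(Z)$ is $H$-tight.

Let $Q(x,z)$ be the $F(x)$-quantile of $\Lambda(z+\varepsilon)$. By Lemma 1, applied to the index $\Lambda(z+\cdot)$, it is nondecreasing and 1-Lipschitz in $x$. Quantiles respect order and shifts, so $Q(x,\cdot)$ is an index. Moreover, $\Lambda(Z)$ has the law of $Q(X,g)$, with $X\sim F$ independent of $g$.

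Now let $\Psi(x,y)$ be the $\Phi_\sigma(y)$-quantile of $Q(x,g)$. By Lemma 1 it is nondecreasing and 1-Lipschitz in $y$. It inherits the same properties in $x$ from $Q$. Since $Q(X,g)$ has the law of $\Psi(X,Y)$, Lemma 2 shows that $\Lambda(Z)$ is $H$-tight.

For (4), if $h_A(x)>p_\tau(x)$, then $h_A>p_\tau$ above $x$ and the left side is nonnegative. Otherwise $h_A\le p_\tau$ below $x$, and the left side is at least the full integral. □

### Recommender systems

A *scheme* assigns to each occasion $k$ in period $t$ a nonincreasing function $\theta_k:\{0,1\}^{I(t-1)}\to[-\infty,\infty]$. It defines indicators recursively by
$$y_k(u)=\mathbb 1\{u_k\ge\theta_k(y_{<t}(u))\},$$
where $y_{<t}$ lists the indicators of earlier periods. For the class of $m$-neighbor filters, we require $\theta_k$ to be a nonincreasing function of the sum of the earlier indicators of $m$ designated consumers.

Let $\mathcal A$ be the collection of all sets $\{y_k=1\}$, over all schemes and occasions. Let $\tau_k$ be the $B$-th highest utility on occasion $k$. Almost surely there are no ties among utilities or among appeals, and we assume this throughout.

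**Lemma 4.** (Baskets are increasing sets).

*(i) Every $A\in\mathcal A$ is increasing.*

*(ii) For every history generated by a recommender in the class, there is a scheme such that $j$ is bought on occasion $k$ exactly when $y_k(u_{\cdot j})=1$. If saliences lie in $[0,\delta]$, the scheme can be chosen with $\theta_k\ge\tau_k-\delta$.*

*(iii) The sets $\{u\in A,\ q>x\}$, with $A\in\mathcal A$ and $x\in[-\infty,\infty]$, pick out at most $e^D$ subsets of any $2J$ points.*

*Proof.* (i) Use induction on periods. Raising $u$ raises the earlier indicators, which lowers the current threshold.

(ii) Let $z_j$ be product $j$'s vector of purchase indicators in the periods before occasion $k$. Define
$$\theta_k(z)=\min\{u_{kj}:\ j\text{ is bought on occasion }k,\ z_j\le z\},$$
with $\min\emptyset=\infty$. This function is nonincreasing, and every product bought has $u_{kj}\ge\theta_k(z_j)$.

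Suppose a product $j$ that is not bought also satisfies this inequality. Then some product $j'$ that is bought has $z_{j'}\le z_j$ and $u_{kj'}<u_{kj}$. Assumption 4 gives $s_{kj'}\le s_{kj}$, which contradicts Assumption 3. Induction on periods now gives the claim. For an $m$-neighbor filter, use the same argument with $z_j$ equal to the neighbors' purchase count.

If saliences lie in $[0,\delta]$, a product with $u_{kj}<\tau_k-\delta$ is beaten by at least $B$ others. It is not bought, so $\theta_k\ge\tau_k-\delta$.

(iii) On $2J$ given points, each threshold value, and also $x$, can act in at most $2J+1$ ways. A general scheme has
$$\sum_{t=1}^TI\,2^{I(t-1)}\le2^n$$
threshold values. Allowing for the choice of $k$, there are at most $n(2J+1)^{2^n+1}\le e^D$ subsets.

In an $m$-neighbor scheme, let $n_t$ be the largest number of occasions on which a period-$t$ indicator depends, counting its own. Then $n_t\le1+m\sum_{t'<t}n_{t'}$, so
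$$n_t\le n_*:=\min\{n,(m+1)^{T-1}\}.$$
Starting from $k$, reveal these occasions one at a time. Each needs a set of neighbors and at most $mT$ threshold values. The number of subsets is thus at most
$$n\,(2J+1)\big[I^m(2J+1)^{mT}\big]^{n_*}\le e^D.\qquad\square$$

Every set in (iii) is a pointwise limit of such sets with rational or infinite parameters, so no measurability issue arises in (R2).

**Proof of Proposition 1.** We may assume $\omega<1$. Apply (R2) to the sets of Lemma 4(iii), and put $\lambda=4(D+\log(8/\gamma))=\omega^2B/64$.

If $N(C)\le B$, then (R2) gives $\sqrt{M(C)}\le\sqrt B+\sqrt\lambda\le2\sqrt B$. Hence
$$|N(C)-M(C)|\le2\sqrt{\lambda B}=\omega B/4.\tag{5}$$

Fix a recommender and an occasion $k$. Let $A\in\mathcal A$ represent its basket, and let $A_0=\{u_k\ge\tau_k\}\in\mathcal A$ represent the baseline basket. Both contain exactly $B$ products, so $M(A)-M(A_0)\ge-\omega B/2$.

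Choose $x$ so that exactly $\ell$ products have appeal above $x$. By (4),
$$M(A,q>x)-M(A_0,q>x)\ge-\omega B/2.$$
Two more applications of (5) give
$$N(A,q>x)-N(A_0,q>x)\ge-\omega B.$$
Divide by $B$. □

**Proof of Corollary 1.** Choose $\tau$ with $P(u_k\ge\tau)=B/J$, and write $p=p_\tau$. Let $x_j$ be the fraction of occasions on which $j$ is bought in the baseline, so that its market share is $x_j/B$. Define
$$\Delta=\frac1B\sum_j|x_j-p(q_j)|.$$
Since $p$ is increasing, the baseline share of the $\ell$ best sellers exceeds that of the $\ell$ most appealing products by at most $\Delta$. Under any recommender, the $\ell$ best sellers earn at least as much as the $\ell$ most appealing products. Averaging Proposition 1 over occasions gives the Lorenz inequality, and integrating gives the Gini inequality.

It remains to bound $E\Delta$. Let $\tilde x_j=n^{-1}\sum_k\mathbb 1\{u_{kj}\ge\tau\}$. On each occasion, the baseline basket and $\{j:u_{kj}\ge\tau\}$ are nested, and the size of the latter is binomial with mean $B$. Thus
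$$E\sum_j|x_j-\tilde x_j|\le\sqrt B.\tag{6}$$

For a generic product put $\varphi(y)=1-F(\tau-q-y)$ and $\bar\varphi=n^{-1}\sum_k\varphi(g_k)$. Given $(q,g)$, the indicators in $\tilde x$ are independent with means $\varphi(g_k)$. Therefore
$$E|\tilde x-\bar\varphi|\le\sqrt{B/(Jn)}.\tag{7}$$

Now fix $q$. The mean of $\bar\varphi$ is $p(q)$. Let $c_d$ be the coefficients of $\varphi$ in orthonormal Hermite polynomials. Since $\rho_{kl}^d\le\rho_{kl}^2$ for $d\ge2$,
$$\operatorname{Var}\bar\varphi=\sum_{d\ge1}c_d^2\,\frac1{n^2}\sum_{k,l}\rho_{kl}^d\le\kappa\,E\varphi(g_k)^2.$$
The Gumbel hazard rate is at most one, so $\varphi(y)\le\varphi(0)e^{\max(y,0)}$. Also $p(q)\ge\varphi(0)/2$. Hence
$$E\varphi(g_k)^2\le4\big(\tfrac12+e^{2\sigma^2}\big)p(q)^2\le9e^{2\sigma^2}p(q)^2.$$
Averaging over $q$ gives
$$E|\bar\varphi-p(q)|\le3e^{\sigma^2}\sqrt\kappa\,B/J.\tag{8}$$
Together, (6)–(8) give $E\Delta\le\eta$. □

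The strict result rests on a bound in the lower tail of appeal that does not depend on $n$.

**Lemma 5.** (Low-appeal products lose sales). *Fix $\xi\in(0,1)$, $\delta>0$, and a compact interval $\mathcal T$. There are $q_1\in\mathbb R$ and $c_1>0$, depending only on these and on $(\sigma,\nu)$, with the following property. Let $\tau\in\mathcal T$, $A_0=\{u_k\ge\tau\}$, and $A=\{u_k\ge\Theta(u)\}$, where $\Theta\ge\tau-\delta$ is a nonincreasing Borel function of the coordinates other than $u_k$. If $P(A_0\setminus A)\ge\xi$, then*
$$h_A(q)\le(1-c_1)\,p_\tau(q)\quad\text{for all }q\le q_1.$$

*Proof.* The set $C=\{\Theta<\tau+\xi\}$ is increasing, and
$$A_0\setminus A\subseteq\{\tau\le u_k<\tau+\xi\}\cup C^c.$$
The density of $u_k$ is below $1/2$, so $P(C^c)\ge\xi/2$.

Choose $q_0$ with $\nu(q_0)=\xi/4$. Since $h_C$ is nondecreasing, $P(C^c)\le\xi/4+1-h_C(q_0)$. Thus $h_C(q_0)\le1-\xi/4$. Choose $\tau'$ with $p_{\tau'}(q_0)=1-\xi/4$. By Lemma 3, $h_C\le p_{\tau'}$ below $q_0$. So $h_C(q)\to0$ as $q\to-\infty$, uniformly over the admissible sets $A$.

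Next,
$$A\subseteq\{u_k\ge\tau+\xi\}\cup\big(C\cap\{u_k\ge\tau-\delta\}\big),$$
and the event $C$ does not involve $\varepsilon_k$. Using $1-F(x)\le e^{-x}$ and the Cauchy–Schwarz inequality,
$$h_A(q)\le e^{q-\tau}\Big(e^{\sigma^2/2-\xi}+e^{\delta+\sigma^2}\sqrt{h_C(q)}\Big).$$
Using $1-F(x)\ge e^{-x}-e^{-2x}/2$,
$$p_\tau(q)\ge e^{q-\tau}\Big(e^{\sigma^2/2}-\tfrac12e^{q-\tau+2\sigma^2}\Big).$$
The ratio of these two bounds is at most $e^{-\xi}+o(1)$ as $q\to-\infty$, uniformly in $A$ and $\tau\in\mathcal T$. □

**Proof of Proposition 2.** Take $\gamma=1/B$. Then $\gamma\to0$, $\omega\to0$, and $\Delta\to0$ in probability. Work on the event used in the proof of Proposition 1.

On at least a fraction $\zeta/2$ of occasions, at least a fraction $\zeta/2$ of the basket is replaced. Fix such an occasion, with sets $A$ and $A_0$ as before. The set $A\cap A_0$ belongs to $\mathcal A$, since we can replace $\theta_k$ by $\max\{\theta_k,\tau_k\}$. So (5) implies that, far enough along the sequence,
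$$P(A_0\setminus A)\ge\alpha\zeta/4,\qquad \alpha/2\le P(A_0)\le(1+\alpha)/2.$$
The second statement confines $\tau_k$ to a fixed compact interval $\mathcal T$. By Lemma 4(ii), Lemma 5 applies with $\xi=\alpha\zeta/4$.

Choose $q_2<q_1$ with $\nu(q_2)=\nu(q_1)/2>0$, and put
$$c_2=c_1\min_{\tau\in\mathcal T}\int_{q\le q_2}p_\tau\,d\nu>0.$$
For $x\in[q_2,q_1]$, Lemma 5 gives
$$M(A_0,q\le x)-M(A,q\le x)\ge c_2J\ge c_2B.$$
Four applications of (5), as before, yield $\pi_k^r(\ell)-\pi_k^0(\ell)\ge c_2-\omega$ for the corresponding ranks $\ell$. By the law of large numbers, these make up a fraction $\nu(q_1)/2+o(1)$ of all ranks. For every other occasion and rank, the difference is at least $-\omega$.

The proof of Corollary 1 now gives
$$G_r-G_0\ge\frac2{Jn}\sum_{\ell=1}^{J-1}\sum_k\big[\pi^r_k(\ell)-\pi^0_k(\ell)\big]-2\Delta\ge\frac{\zeta c_2\nu(q_1)}2-o(1).$$
Take $c=\zeta c_2\nu(q_1)/4$. □

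**Proof of Proposition 3.** For an increasing Borel set $A$, put $\varphi(z)=P(z+\varepsilon\in A)$. This function is nondecreasing. It is $C^1$ with bounded gradient, because the density of $\varepsilon$ has an integrable gradient. Since $h_A(q)=E\varphi(q\mathbf 1+g)$, (R3) and $\rho_{kl}\le1$ give
$$E[g_k\mathbb 1_A(u)\mid q]=\sigma^2\sum_l\rho_{kl}\,E\,\partial_l\varphi(q\mathbf 1+g)\le\sigma^2h_A'(q).$$
Equality holds if $A$ depends only on coordinates $l$ with $\rho_{kl}=1$, and in particular for $A_0$. Integrating by parts in $q$,
$$E[g_k\mathbb 1_A(u)]\le\sigma^2\int h_A'f\,dq=\sigma^2E[w(q)\mathbb 1_A(u)].\tag{9}$$

We transfer (9) to the realized market. Let $\phi(q,g_k)$ stand for either $g_k$ or $w(q)$. It is integrable, and the law of $(q,g_k)$ is the same for every occasion and every market in the sequence. Approximate $\phi$ within $t$ in $L^1$ by a simple function.

For each level set $C$ of that simple function, the sets $\{u\in A,\ (q,g_k)\in C\}$ obey the count in Lemma 4(iii), where $k$ is the occasion that defines $A$. Hence they obey (5) with probability tending to one. The absolute approximation error, averaged over all occasions and products, has mean at most $t$ and does not involve the recommender.

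Apply Markov's inequality and let $t\downarrow0$. This shows that $V_r$ and $\bar w_r$ differ by a uniform $o(1)$ from $J/B$ times the averages over occasions of the two expectations in (9). The first two claims follow.

If $\nu$ is logistic with scale $b$, then $w=(2\nu-1)/b$. Let $z_j$ be product $j$'s market share under $r$, let $R_j$ be its rank in increasing order of appeal, and put
$$C_r=\sum_jz_j\,\frac{2R_j-1-J}J.$$
By the Glivenko–Cantelli theorem, $b\bar w_r=C_r+o(1)$. The Gini is the same sum with products ranked by sales, so the rearrangement inequality gives $C_r\le G_r$. The proof of Corollary 1 gives $G_0-C_0\le2\Delta$. Therefore
$$G_r\ge bV_r/\sigma^2-o(1),\qquad G_0=bV_0/\sigma^2+o(1).$$
Finally, $V_0$ converges to $(\sigma^2/\alpha)\int p_\tau'\,d\nu>0$, where $P(u_k\ge\tau)=\alpha$. Also $|V_r|$ is bounded in probability, uniformly in $r$. Dividing gives the last claim. □

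**Proof of Proposition 4.** With the stated salience,
$$u+s=\psi_\beta(q)+(1+\beta)g+\varepsilon.$$
The cutoff $\tau$ therefore yields purchase probability $p(q)$ at each $q$. In particular, it preserves the basket size.

By Lemma 2, $W=g+\varepsilon/(1+\beta)$ is $H$-tight. The definition of $\psi_\beta$ says that $(\tau-\psi_\beta(q))/(1+\beta)$ is the $H(\tau-q)$-quantile of $W$. This quantile is 1-Lipschitz in $q$, so $\psi_\beta$ is $(1+\beta)$-Lipschitz. Hence $d_\beta$ is nondecreasing.

Fix $q$. Given $g$, the purchase probability is
$$P_\beta(g)=1-F\big(\tau-\psi_\beta(q)-(1+\beta)g\big).$$
For $\beta'>\beta$, the difference $P_{\beta'}-P_\beta$ has mean zero. It changes sign exactly once, from negative to positive, at some $g^*$. Therefore
$$E[g(P_{\beta'}-P_\beta)]=E[(g-g^*)(P_{\beta'}-P_\beta)]>0.$$

As $\beta\to\infty$, the purchase event converges to the upper tail of $g$ with probability $p(q)$. Among all events of that probability, this one maximizes the expectation of $g$ on the event. Integrating over $q$ and using dominated convergence completes the proof. □
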